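\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amsthm,amssymb}
\usepackage[a4paper]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\setlist[enumerate]{nosep,label={\textnormal{(\roman*)}}}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\fF}{\mathfrak{F}}
\newcommand{\fG}{\mathfrak{G}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\Id}{\mathsf{Id}}
\newcommand{\normF}[1]{\lVert #1\rVert_F}
\newcommand{\Frob}[1]{\langle #1\rangle_F}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\Pf}{Pf}

\title[On the losses of the linear neural network]{On the losses of the
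linear neural network: a converse to the theorem of Baldi \& Hornik}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A linear neural network with a bottleneck has no spurious local minima under
the squared error, but may have some under other losses. This article
determines all the positive definite quadratic losses that are free of
spurious local minima for every target, in all dimensions and for every
bottleneck width. They are the Kronecker products and two exceptional
families, which occur only in rank one and in corank one. The same metrics
are exactly those that minimize the Euclidean distance degree of the
determinantal variety. Among convex losses evaluated sample by sample, and
under a mild non-degeneracy condition, only weighted squared errors are free
of spurious local minima on every data set. The proofs rest on the thalweg of
Lejay, Lenotre \& Toubra, used here to recover the loss from its landscape.
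\end{abstract}

\maketitle

\section*{Introduction}

Baldi \& Hornik~\cite{BH} proved that every local minimum of a two-layer
linear network trained with the squared error is global, and this remains
true at any depth~\cite{Kawaguchi}. When the hidden layers impose no rank
constraint, the squared error can be replaced by any smooth convex
loss~\cite{Laurent}. When they do, the conclusion depends on the loss. The
question of \emph{which} losses keep it arises as soon as the observations
carry weights, the noise is correlated, several tasks with their own inputs
share a representation, or the loss is a robust one or a cross-entropy.

A sufficient condition and several counterexamples are known. If the Hessian
of a quadratic loss is a Kronecker product, a change of coordinates leads back
to the squared error. This covers entrywise weights that form a matrix of
rank one, and Srebro \& Jaakkola~\cite{SJ} observed that other weights can
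create local minima. Such minima can be numerous~\cite{OSS,Rey}, and the
weighted problem is NP-hard~\cite{GG}. Results based on restricted
isometry~\cite{Park,UV} rule out spurious minima for targets of low or nearly
low rank. The closest work is that of Trager, Kohn \& Bruna~\cite{TKB}. They
assert that the property is special to the squared error, on the evidence of
a count of complex critical points for generic metrics and of experiments on
$3\times3$ matrices. This leaves open whether there are exceptions. In a
related direction, Kozhasov, Muniz, Qi \& Sodomaco~\cite{KMQS} proved that the
Frobenius metric minimizes the number of complex critical points of rank-one
matrix approximation. The extension to higher rank is raised
in~\cite[Sect.~4.1]{MRW}.

The present article gives the classification. Consider $m\times n$ matrices
and a bottleneck of width $r<k:=\min(m,n)$. A quadratic loss with positive
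definite Hessian $Q$ has no spurious local minimum, whatever the target,
exactly in the following cases (Theorem~\ref{thm:main}): $Q$ is a Kronecker
product; or $r=1$ and $Q$ agrees with a Kronecker product on matrices of rank
one; or $r=k-1$ and $Q^{-1}$ does. Moreover, the Euclidean distance degree is
always at least $\binom kr$, with equality in these three cases only
(Theorem~\ref{thm:ed}). For losses evaluated sample by sample and tested on
all data sets, the exceptions disappear, and Theorem~\ref{thm:convex} proves a
precise form of the assertion of~\cite{TKB}.

The starting point is the \emph{thalweg} of Lejay, Lenotre \&
Toubra~\cite{LLT}, formed by the minimizers of the loss over each row space,
or over each ray. They show that on the row-space thalweg the squared error is
an affine function of an orthogonal projector, and use this to reprove the
theorem of Baldi \& Hornik. This mechanism turns out to be the only one: it
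operates in the three cases above, and every other metric has spurious minima.
Eliminating the linear variables in this way goes back to variable
projection~\cite{GP}, which was applied to weighted norms in~\cite{MMH}. The
use of third-order terms in Proposition~\ref{prop:rankone} follows a classical
idea from the theory of tight and taut submanifolds~\cite{Banchoff,CR}.

Singular Hessians, which appear with missing data, are not treated. Neither is
the size of the set of bad targets, which is only shown to contain a non-empty
open cone.

\textbf{Outline.} Section~\ref{sec:thalweg} starts with two examples, sets up
the thalweg of a general metric and proves the sufficient conditions.
Section~\ref{sec:reduction} lowers the rank and solves the case of rank one.
Section~\ref{sec:quotients} completes the classification.
Section~\ref{sec:global} counts the critical points and treats non-quadratic
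losses.

\section{The Thalweg of a General Quadratic Loss}
\label{sec:thalweg}

\subsection{Two Elementary Examples}
\label{sub:examples}

On $2\times2$ matrices of rank at most one, consider
\[
\fF(Z)=\tfrac12\big((z_{11}-a)^2+\omega z_{12}^2+\omega z_{21}^2
+(z_{22}-b)^2\big),\qquad \omega\ge1 .
\]
With $s=\sin^2\theta$, the minimum of $\fF$ over the matrices whose rows are
multiples of $(\cos\theta,\sin\theta)$ is
\[
\frac{a^2+b^2}{2}-\frac12\left(\frac{a^2(1-s)}{1+(\omega-1)s}
+\frac{b^2s}{\omega-(\omega-1)s}\right).
\]
For $\omega=1$ this is affine in $s$. For $\omega>1$, its derivative at $s=1$
is $\frac12(a^2/\omega-\omega b^2)$. If $0<b<a<\omega b$, then $s=1$ is a
local minimizer with value $a^2/2$, whereas $s=0$ gives $b^2/2$. An
arbitrarily small change of weights thus creates a spurious minimum.

Other changes are harmless. The positive definite form
\begin{equation}\label{eq:example}
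\normF{Z}^2+2c\,(z_{11}z_{22}-z_{12}z_{21}),\qquad 0<|c|<1,
\end{equation}
is not a Kronecker product, but it equals $\normF{Z}^2$ on matrices of rank
one. It gives no spurious minimum in rank one. It will be seen that its
inverse gives none in corank one, and that nothing similar happens in
intermediate ranks.

\subsection{Metrics, Thalwegs and Traps}

Let $\cM(m,n)$ be the space of real $m\times n$ matrices, and let $\cM_r$ and
$\cM_{\le r}$ be the subsets of rank $r$ and of rank at most $r$. Consider a
network with widths $d_0=m,d_1,\dots,d_p=n$. Throughout,
\[
1\le r:=\min_i d_i<k:=\min(m,n),
\]
so that the product $V_1\dotsb V_p$ of the weights ranges over $\cM_{\le r}$.

A \emph{metric} is a symmetric positive definite operator $Q$ on $\cM(m,n)$.
Write $Q[Z,Z']:=\Frob{Z,QZ'}$ and $Q[Z]:=Q[Z,Z]$, and likewise for other inner
products. Up to a constant, every strictly convex quadratic loss has the form
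\[
\fF(Z):=\tfrac12Q[Z-Z_\star],\qquad
\fG(V_1,\dots,V_p):=\fF(V_1\dotsb V_p),
\]
for a metric $Q$ and a \emph{target} $Z_\star$. A local minimum is
\emph{spurious} if it is not global.

The space $\cM(m,n)$ is identified with $E\otimes F$, where $E=\RR^m$,
$F=\RR^n$ and $x\otimes y=xy^\top$. Then $Q^{-1}$ is the dual metric on
$E^*\otimes F^*$. The following notions are invariant under changes of bases
in $E$ and $F$ and under transposition.

\begin{definition}\label{def:admissible}
A metric $Q$ is a \emph{product} if
$Q[x\otimes y,x'\otimes y']=A[x,x']B[y,y']$ for some inner products $A$
and~$B$. It is \emph{split} if it satisfies the weaker identity
$Q[x\otimes y]=A[x]B[y]$. It is \emph{$r$-admissible} if one of the following
holds:
\begin{enumerate}
\item $Q$ is a product;
\item $r=1$ and $Q$ is split;
\item $r=k-1$ and $Q^{-1}$ is split.
\end{enumerate}
\end{definition}

For $y,w\in F$, the \emph{block} $Q_{y,w}$ is the bilinear form
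$(x,x')\mapsto Q[x\otimes y,x'\otimes w]$ on~$E$, so that
$Q_{w,y}=Q_{y,w}^\top$. If $Q$ is split, polarization gives, in bases
orthonormal for $A$ and~$B$,
\begin{equation}\label{eq:split}
Q_{y,w}=\langle y,w\rangle\Id+K(y,w).
\end{equation}
Here $K(y,w)$, the skew-symmetric part of the block, is bilinear and
alternating in $(y,w)$. Thus a split metric is a product plus a combination of
$2\times2$ minors, and it is a product if and only if $K=0$.

\begin{lemma}\label{lem:algebra}
Let $Q$ be a metric on $E\otimes F$, with $\dim E,\dim F\ge2$.
\begin{enumerate}
\item If $Q$ is split (resp.\ a product) on $E'\otimes F'$ for all planes
$E'\subset E$ and $F'\subset F$, then $Q$ is split (resp.\ a product).
\item If $E$ or $F$ is a plane, then $Q$ is split if and only if $Q^{-1}$ is.
\item If $Q=\Id+J\otimes\Omega$ with $J,\Omega$ skew-symmetric and $J^2=-\Id$,
then $Q^{-1}$ is split, and the skew-symmetric parts of its blocks are
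multiples of $J$.
\end{enumerate}
\end{lemma}

\begin{proof}
Being split is equivalent to the identity
$Q[x\otimes y]Q[x'\otimes y']=Q[x\otimes y']Q[x'\otimes y]$. Being a product
requires in addition that the blocks be symmetric. Both conditions involve
only two vectors of each space, which proves~(i).

Let $Q=\Id+J\otimes\Omega$ with $J,\Omega$ skew-symmetric. As $J$ is
orthogonally similar to $-J$, the operator $\Id-J\otimes\Omega$ is also
positive definite, and
$Q^{-1}=(\Id-J\otimes\Omega)(\Id-J^2\otimes\Omega^2)^{-1}$. If $J^2=-\Id$,
this reads
\[
Q^{-1}=\Id\otimes(\Id+\Omega^2)^{-1}-J\otimes\Omega(\Id+\Omega^2)^{-1},
\]
which proves~(iii). If $E$ is a plane, every split metric has this form
by~\eqref{eq:split}. Exchanging $Q$ with $Q^{-1}$, and $E$ with $F$,
gives~(ii).
\end{proof}

Let $\cP_r$ be the manifold of orthogonal projectors of rank $r$ on $\RR^n$.
For $P\in\cP_r$, let $Z(P)$ be the unique minimizer of $\fF$ on the subspace
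$\{Z\mid ZP=Z\}$. It depends smoothly on $P$ and is characterized by
\begin{equation}\label{eq:thalweg}
Z(P)P=Z(P)\quad\text{and}\quad N(P)P=0,\qquad
\text{where } N(P):=Q(Z_\star-Z(P)).
\end{equation}
For the squared error, these matrices form the part of rank at most $r$ of the
critical thalweg of~\cite{LLT}. The function $\fh(P):=\fF(Z(P))$ is called the
\emph{profile} of the thalweg. Lemma~\ref{lem:profile} shows that it detects
all local minima, and the proof of Proposition~\ref{prop:sufficient} makes it
affine for admissible metrics.

\begin{lemma}\label{lem:profile}
The minimum of $\fh$ equals that of $\fF$ on $\cM_{\le r}$. Every local
minimizer of $\fF$ on $\cM_{\le r}$ is $Z(P)$ for a local minimizer $P$ of
$\fh$.
\end{lemma}

\begin{proof}
The subspaces $\{Z\mid ZP=Z\}$ have union $\cM_{\le r}$, which gives the first
claim. If $Z$ is a local minimizer and $ZP=Z$, then $Z=Z(P)$ by convexity. By
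continuity of $Z(\cdot)$, $P$ is a local minimizer of $\fh$.
\end{proof}

\begin{proposition}\label{prop:sufficient}
If $Q$ is $r$-admissible, then $\fF$ has no spurious local minimum on
$\cM_{\le r}$, whatever the target.
\end{proposition}

\begin{proof}
In case~(i), choose bases in which $Q=\Id$. Then $Z(P)=Z_\star P$ and
\begin{equation}\label{eq:affine}
\fh(P)=\tfrac12\normF{Z_\star}^2-\tfrac12\Tr(\Sigma P),
\qquad\Sigma:=Z_\star^\top Z_\star .
\end{equation}
As in~\cite{LLT}, a critical $P$ commutes with $\Sigma$. If it is not optimal,
its range contains an eigenvector of $\Sigma$ and its kernel contains one with
a larger eigenvalue. Rotating the first toward the second strictly decreases
$\fh$. Lemma~\ref{lem:profile} concludes.

In case~(ii), choose bases in which $Q[x\otimes y]=|x|^2|y|^2$. On
$\cM_{\le1}$, $\fF(Z)$ differs from $\frac12\normF{Z-QZ_\star}^2$ by a
constant, and case~(i) applies.

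In case~(iii), transpose so that $n=k$, and choose bases in which
$Q^{-1}[x\otimes y]=|x|^2|y|^2$. Write $P=\Id-vv^\top$ with $|v|=1$. Since
$(Q^{-1})_{v,v}=\Id$, one has $\big(Q^{-1}(xv^\top)\big)v=x$ for all $x$. Hence
$N:=Z_\star vv^\top$ and $Z:=Z_\star-Q^{-1}N$ satisfy~\eqref{eq:thalweg}. It
follows that $\fh(P)=\frac12Q^{-1}[N]=\frac12|Z_\star v|^2$, which
is~\eqref{eq:affine} again.
\end{proof}

The converse involves limits of losses, and needs a form of spurious minimum
that survives perturbations.

\begin{definition}
Let $f$ be continuous on a closed subset $\cS$ of a Euclidean space. A
\emph{trap} of $f$ is a non-empty compact set $C\subset\cS$ such that
\[
\inf_{\cS}f<\min_Cf<\min_{\partial C}f,
\]
where the boundary is relative to $\cS$ and $\min\emptyset=+\infty$. A metric
is \emph{$r$-trap-free} if $\fF$ has no trap on $\cM_{\le r}$ for any target.
\end{definition}

Three consequences of the definition are used freely. A strict local minimizer
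that is not global lies in a trap, namely a small closed ball. If $f_j\to f$
uniformly on compact sets, a trap of $f$ is a trap of $f_j$ for large~$j$.
Finally, let $Z$ minimize a loss over one of its traps in $\cM_{\le r}$. By
continuity of the matrix product, every factorization $Z=V_1\dotsb V_p$ is a
spurious local minimizer for the network, and no path along which the loss is
non-increasing leads from it to a smaller value.

\section{Reduction to Rank One}
\label{sec:reduction}

\subsection{From Rank \texorpdfstring{$r$}{r} to Rank
\texorpdfstring{$r-1$}{r-1}}

For subspaces $U\subset E$ and $W\subset F$, the \emph{quotient} $Q/(U,W)$ is
the metric on $(E/U)\otimes(F/W)$ whose value at a class is the minimum of
$Q[\cdot]$ on that class. Quotients can be taken in stages, and the dual of a
quotient norm is the restriction of the dual norm:
\begin{equation}\label{eq:duality}
\big(Q/(U,W)\big)^{-1}=Q^{-1}\big|_{U^\perp\otimes W^\perp}.
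\end{equation}
For non-zero $u\in E$ and $w\in F$, the symbols $Q/u$, $Q/w$ and $Q/(u,w)$
denote the quotients by $(\RR u,0)$, $(0,\RR w)$ and $(\RR u,\RR w)$. Their
matrices are Schur complements. For instance,
\begin{equation}\label{eq:schur}
(Q/w)_{y,y}=Q_{y,y}-Q_{y,w}Q_{w,w}^{-1}Q_{w,y}.
\end{equation}
Quotients appear in the landscape when one singular value of the target tends
to infinity.

\begin{proposition}\label{prop:contraction}
If $r\ge2$ and $Q$ is $r$-trap-free, then every $Q/(u,w)$ is
$(r-1)$-trap-free.
\end{proposition}

\begin{proof}
Take $u$ and $w$ as first basis vectors and set $\bar Q:=Q/(u,w)$. Suppose
that $D\mapsto\bar Q[D-D_\star]$ has a trap $C$ among the
$(m-1)\times(n-1)$ matrices of rank at most $r-1$. Write
\[
Z_\star:=\begin{bmatrix}0&0\\0&D_\star\end{bmatrix},\qquad
\Delta=\begin{bmatrix}a&b^\top\\c&D\end{bmatrix},\qquad
\chi_t(\Delta):=\begin{bmatrix}t+a&b^\top\\c&D+\frac{cb^\top}{t+a}\end{bmatrix}.
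\]
Let $\cS:=\{\Delta\mid\rk D\le r-1\}$, and let $\tau$ be the $Q$-orthogonal
projection of $\Delta-Z_\star$ onto the subspace $\{D=0\}$. The pair
$(D,\tau)$ is a system of affine coordinates for $\Delta$, and
\[
Q[\Delta-Z_\star]=\bar Q[D-D_\star]+Q[\tau].
\]
Hence $C':=\{D\in C,\ Q[\tau]\le1\}$ is a trap of this function on $\cS$.

The map $\chi_t$ is a homeomorphism from $\cS\cap\{a>-t\}$ onto the relatively
open set $\cM_{\le r}\cap\{z_{11}>0\}$. As $t\to+\infty$,
\[
Q[\chi_t(\Delta)-Z_\star-t\,u\otimes w]\longrightarrow Q[\Delta-Z_\star]
\]
uniformly on compact sets. For large $t$, $\chi_t(C')$ is therefore a trap on
$\cM_{\le r}$ for the target $Z_\star+t\,u\otimes w$, a contradiction.
\end{proof}

\subsection{Minimizing along Rays}

In rank one, the loss is first minimized along each ray. The target is then
tuned until the resulting valley floor is flat to second order in a chosen
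direction. In the absence of traps, the third-order term must vanish in that
direction, and this determines the metric on matrices of rank one.

\begin{proposition}\label{prop:rankone}
Let $\dim E,\dim F\ge2$. Every $1$-trap-free metric is split.
\end{proposition}

\begin{proof}
Fix $Z_0=x_0\otimes y_0$ with $Q[Z_0]=1$, and consider the hyperplanes
\[
E_0:=\{\xi\mid Q[\xi\otimes y_0,Z_0]=0\},\qquad
F_0:=\{\eta\mid Q[x_0\otimes\eta,Z_0]=0\},
\]
with the inner products $a[\xi]:=Q[\xi\otimes y_0]$ and
$b[\eta]:=Q[x_0\otimes\eta]$. Given any bilinear form $c$ on $E_0\times F_0$,
define a linear form $L$ on $E\otimes F$ by
\[
L(Z_0)=1,\qquad L(\xi\otimes y_0)=L(x_0\otimes\eta)=0,\qquad
L(\xi\otimes\eta)=c(\xi,\eta).
\]
Up to a constant, $f:=\frac12Q[\cdot]-L$ is the loss of some target. Put
$Z:=(x_0+\xi)\otimes(y_0+\eta)$. The map $(\lambda,\xi,\eta)\mapsto\lambda Z$
is a chart of $\cM_{\le1}$ near $Z_0$, and
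\begin{equation}\label{eq:ray}
f(\lambda Z)-f(Z_0)=\frac{Q[Z]}2\Big(\lambda-\frac{L(Z)}{Q[Z]}\Big)^2
+\frac{\delta(\xi,\eta)}{2Q[Z]},\qquad \delta(\xi,\eta):=Q[Z]-L(Z)^2 .
\end{equation}
Expanding gives
\[
\delta=a[\xi]+b[\eta]-2(c-c_0)(\xi,\eta)+2\gamma_1+2\gamma_2
+Q[\xi\otimes\eta]-c(\xi,\eta)^2,
\]
where $c_0(\xi,\eta):=Q[\xi\otimes y_0,x_0\otimes\eta]+Q[Z_0,\xi\otimes\eta]$
is bilinear, and the cubic terms are
\[
\gamma_1(\xi,\eta):=Q[\xi\otimes y_0,\xi\otimes\eta],\qquad
\gamma_2(\xi,\eta):=Q[x_0\otimes\eta,\xi\otimes\eta].
\]

Take $\xi_1\in E_0$ and $\eta_1\in F_0$ with $a[\xi_1]=b[\eta_1]=1$, and choose
\[
c(\xi,\eta):=c_0(\xi,\eta)+s\,a[\xi_1,\xi]\,b[\eta_1,\eta].
\]
For $0\le s<1$, the quadratic part of $\delta$ is positive definite.
By~\eqref{eq:ray}, $Z_0$ is a strict local minimizer. It is global because
there is no trap, so $\delta\ge0$ on $E_0\times F_0$. This inequality persists
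at $s=1$, where
\[
\delta(t\xi_1,t\eta_1)=2t^3(\gamma_1+\gamma_2)(\xi_1,\eta_1)+O(t^4).
\]
Hence $\gamma_1+\gamma_2$ vanishes at $(\xi_1,\eta_1)$, and likewise at
$(\xi_1,-\eta_1)$. Since $\gamma_1$ is odd and $\gamma_2$ is even in $\eta$,
homogeneity gives $\gamma_1=0$ on $E_0\times F_0$, for every choice of $Z_0$.

Now fix $y_0\ne0$ and $y\in F$. Choose a basis $(x_i)$ of $E$ that is
orthonormal for $Q_{y_0,y_0}$ and diagonalizes the symmetric part of
$Q_{y_0,y}$, with diagonal entries $\lambda_i$. For $i\ne j$, take $x_0=x_i$.
Then $x_j\in E_0$ and $y-\lambda_iy_0\in F_0$, so that
\[
0=\gamma_1(x_j,y-\lambda_iy_0)=\lambda_j-\lambda_i .
\]
Thus $Q[x\otimes y_0,x\otimes y]/Q[x\otimes y_0]$ does not depend on $x\neq0$.
In other words, the differential of $y\mapsto\log Q[x\otimes y]$ does not
depend on $x$. As $F\setminus\{0\}$ is connected,
$Q[x\otimes y]/Q[x'\otimes y]$ is constant in $y$, and $Q$ is split.
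\end{proof}

\section{Identifying the Metric through its Quotients}
\label{sec:quotients}

\subsection{Removing the Minors}

Section~\ref{sec:reduction} determines the quotients of a trap-free metric up
to the term $K$ in~\eqref{eq:split}. In intermediate ranks, this term is
removed in two steps. Lemma~\ref{lem:clifford} uses the quotients on the
larger side to show that each $K(y,w)$ has a scalar square.
Proposition~\ref{prop:rigidity} then varies the quotient on the smaller side.

\begin{lemma}\label{lem:clifford}
Let $Q$ be a metric on $E\otimes F$ with $2\le\mu:=\dim E<n:=\dim F$. If $Q/w$
is split for every $w\ne0$, then $Q$ is split, and in~\eqref{eq:split} every
$K(y,w)^2$ is a multiple of $\Id$.
\end{lemma}

\begin{proof}
Write $(Q/w)[x\otimes y]=A_w[x]B_w[y]$.

\emph{Step 1: the forms $A_w$ are proportional.} Let $w_0,\dots,w_{n-1}$ be a
basis of $F$ and $w(t):=w_0+tw_1$. For $x\ne0$, choose a basis
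$e_1=x,e_2,\dots,e_\mu$ of $E$ with determinant~$1$. Let $\tau_x(t)>0$ be the
Gram determinant, for $Q$, of the family
\[
e_i\otimes w(t)\quad(1\le i\le\mu),\qquad x\otimes w_j\quad(1\le j\le n-1).
\]
Replacing $x\otimes w(t)$ by $x\otimes w_0$ does not change this determinant.
Only $\mu-1$ vectors then depend on $t$, so $\tau_x$ is a polynomial of degree
at most $2(\mu-1)$. On the other hand, the Schur complement formula gives
\[
\tau_x(t)=\det Q_{w(t),w(t)}\cdot A_{w(t)}[x]^{\,n-1}\cdot
\det\big(B_{w(t)}[w_i,w_j]\big)_{1\le i,j\le n-1}.
\]
Hence $\varphi(t):=A_{w(t)}[x]/A_{w(t)}[x']$ satisfies
$\varphi^{n-1}=\tau_x/\tau_{x'}$. By~\eqref{eq:schur} with $y=w_1$, $\varphi$
is a real rational function. A complex zero of $\varphi$ cannot be real.
Together with its conjugate, it would give at least $2(n-1)>2(\mu-1)$ zeros
of $\tau_x$, counted with multiplicity. So $\varphi$ has no zero and, by
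symmetry, no pole. It is therefore constant. Any two independent vectors can
be taken as $w(0)$ and $w(1)$, so all the $A_w$ are multiples of one
form~$A_0$.

\emph{Step 2: $Q$ is split.} Let $Q'$ be the restriction of $Q$ to
$E\otimes F'$, where $F'$ is a plane. For $w\in F'\setminus\{0\}$, the metric
$Q'/w$ is a restriction of $Q/w$, hence a multiple of $A_0$.
By~\eqref{eq:duality}, every block $((Q')^{-1})_{v,v}$ is a multiple of
$A_0^{-1}$, which means that $(Q')^{-1}$ is split.
Lemma~\ref{lem:algebra}(ii) shows that $Q'$ is split, and
Lemma~\ref{lem:algebra}(i) that $Q$ is split.

\emph{Step 3: the squares are scalar.} Use the bases of~\eqref{eq:split}. For
orthonormal $y,w$, Equation~\eqref{eq:schur} shows that $\Id+K(y,w)^2$ is a
positive multiple of $A_0$. Given $x\ne0$ and a unit vector $w$, the linear
map $y\mapsto K(y,w)x$ sends $w^\perp$ into $x^\perp$. Since $n-1>\mu-1$, it
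vanishes at some unit vector $y$, so $x$ is an eigenvector of $A_0$. As $x$ is
arbitrary, $A_0$ is scalar. Thus $K(y,w)^2$ is scalar for orthonormal pairs,
and then for all pairs because $K$ is alternating.
\end{proof}

\begin{proposition}\label{prop:rigidity}
Let $\dim E,\dim F\ge4$. If every $Q/(u,w)$ is split, then $Q$ is a product.
\end{proposition}

\begin{proof}
Transpose so that $\dim E\le\dim F$, and put $\mu:=\dim E-1$.
Lemma~\ref{lem:clifford} applies to each $Q/u$. Thus $Q/u$ is split, and the
skew-symmetric parts $K_u(y,w)$ of its blocks have scalar squares in the bases
of~\eqref{eq:split}. If $K_u=0$ for all $u$, then $Q^{-1}$ is a product on
every $u^\perp\otimes F^*$ by~\eqref{eq:duality}, and
Lemma~\ref{lem:algebra}(i) concludes. There are three cases.

\emph{Case 1: $\mu$ is odd.} A skew-symmetric matrix of odd size is singular,
so it vanishes if its square is scalar. Hence $K_u=0$.

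\emph{Case 2: $\mu\equiv0\pmod4$.} Suppose that $K_{u_0}(y,w)\ne0$. Complete
$u_0$ to a basis $u_0,\dots,u_\mu$ and put $u(t):=u_0+tu_1$. Let $S(t)$ and
$K(t)$ be the matrices of the bilinear forms $(Q/u(t))_{w,w}$ and
$K_{u(t)}(y,w)$ in the basis $u_1,\dots,u_\mu$ of $E/\RR u(t)$. Their entries
are rational in $t$ without real poles, and $S(t)$ is positive definite. The
condition on the squares reads $(S^{-1}K)^2=-\kappa(t)\Id$, where
$\kappa\geq0$ is rational and $\kappa(0)>0$. Therefore
$\det(S^{-1}K)=\kappa^{\mu/2}$. Since $\det K$ is the square of the Pfaffian,
\[
\det S=g^2,\qquad\text{where } g:=\kappa^{-\mu/4}\Pf K
\]
is a real rational function. This identity shows that $g$ has no real zero or
pole, so it has constant sign.

As $|t|\to\infty$, the line $\RR u(t)$ tends to $\RR u_1$, and $u_1=-u_0/t$
modulo $u(t)$. Hence $t^2\det S(t)$ tends to the determinant of
$(Q/u_1)_{w,w}$ in the basis $u_0,u_2,\dots,u_\mu$, which is positive. The
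rational function $tg(t)$ thus has the same finite non-zero limit at $+\infty$
and at $-\infty$. So $g$ changes sign, a contradiction. Hence $K_u=0$.

\emph{Case 3: $\mu\equiv2\pmod4$.} Fix $u$ and write $K=K_u$, in the bases
of~\eqref{eq:split}. Each linear map $K(\cdot,w)$ has rank at most one, by the
classical argument of Hurwitz and Radon. Indeed, its image would otherwise
contain $J_1,J_2$ with $J_1^2=J_2^2=-\Id$ and $\Tr(J_1J_2)=0$. The matrix
$J_1J_2+J_2J_1=(J_1+J_2)^2+2\Id$ would be scalar and traceless, hence zero.
This would make $\RR^\mu$ a vector space over the quaternions, forcing
$4\mid\mu$.

Next, all the $K(y,w)$ are proportional. Suppose that $K(y,w)$ and $K(y',w')$
are independent. Then $K(y,w')$ and $K(y',w)$ are multiples of both, so they
vanish, and $K(\cdot,w+w')$ has rank at least two, which is impossible.
Consequently $Q/u=\Id+J\otimes\Omega$ with $J^2=-\Id$, where $\Omega$ may be
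zero.

By Lemma~\ref{lem:algebra}(iii) and~\eqref{eq:duality}, $Q^{-1}$ is split on
every $u^\perp\otimes F^*$, hence split. Moreover, if $H$ is the
skew-symmetric part of one of its blocks, the restriction of $H$ to any
hyperplane of $E^*$ is either zero or non-degenerate. As $\dim E$ is odd, $H$
has a non-zero vector in its kernel, and so $H$ vanishes on every hyperplane
containing this vector. Any two vectors lie in such a hyperplane, since
$\dim E\ge4$. Thus $H=0$, and $Q^{-1}$ and $Q$ are products.
\end{proof}

\subsection{Classification of the Quadratic Losses}

Theorem~\ref{thm:main}, the main result, assembles the four propositions. The
passage from matrices to weights uses~\cite[Proposition~10]{TKB}: for a smooth
convex function $\fF$, the function $\fG$ has a spurious local minimum if and
only if $\fF$ has one on $\cM_{\le r}$.

\begin{theorem}\label{thm:main}
Let $1\le r<k$. For a metric $Q$, the following are equivalent:
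\begin{enumerate}
\item for every target, $\fG$ has no spurious local minimum;
\item $Q$ is $r$-trap-free;
\item $Q$ is $r$-admissible.
\end{enumerate}
When they fail, the targets for which $\fF$ has a trap on $\cM_{\le r}$ form a
non-empty open cone.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:sufficient} and the result just quoted show that (iii)
implies~(i). A trap yields a spurious local minimum of $\fG$, so (i)
implies~(ii). The set of targets with a trap is open by stability of traps,
and it is a cone by homogeneity.

Assume~(ii). Applying Proposition~\ref{prop:contraction} $r-1$ times, and then
Proposition~\ref{prop:rankone}, shows that
\begin{equation}\label{eq:allquotients}
Q/(U,W)\text{ is split whenever }\dim U=\dim W=r-1 .
\end{equation}
For $r=1$, this says that $Q$ is split.

For $r=k-1$, one of $E/U$ and $F/W$ is a plane. By Lemma~\ref{lem:algebra}(ii)
and~\eqref{eq:duality}, $Q^{-1}$ is split on every $U^\perp\otimes W^\perp$.
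Every pair of planes is contained in some pair $(U^\perp,W^\perp)$, so
$Q^{-1}$ is split by Lemma~\ref{lem:algebra}(i).

For $2\le r\le k-2$, take $U$ and $W$ of dimension $r-2$. The spaces $E/U$ and
$F/W$ have dimension at least $4$. By~\eqref{eq:allquotients} and
Proposition~\ref{prop:rigidity}, $Q/(U,W)$ is a product. So $Q^{-1}$ is a
product on every $U^\perp\otimes W^\perp$. By Lemma~\ref{lem:algebra}(i),
$Q^{-1}$ is a product, and so is $Q$.
\end{proof}

The form~\eqref{eq:example} and its inverse show that both exceptional
families are strictly larger than the family of products, for all $m,n\ge2$.
They contribute nothing in multi-task regression or with entrywise weights,
where the known sufficient conditions are therefore necessary.

\begin{corollary}
Let $1\le r<k$, and let $z_1,\dots,z_n$ be the columns of $Z$.
\begin{enumerate}
\item Let $X_1,\dots,X_n$ have full column rank. The loss
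$\sum_j|y_j-X_jz_j|^2$ is free of spurious local minima on $\cM_{\le r}$ for
all responses $y_j$ if and only if the matrices $X_j^\top X_j$ are
proportional.
\item Let $\omega_{ij}>0$. The loss $\sum_{i,j}\omega_{ij}(y_{ij}-z_{ij})^2$
is free of spurious local minima on $\cM_{\le r}$ for all data $(y_{ij})$ if
and only if the matrix $(\omega_{ij})$ has rank one.
\end{enumerate}
\end{corollary}

\begin{proof}
In~(i), every target occurs. Up to a factor, $Q$ and $Q^{-1}$ are block
diagonal with blocks $X_j^\top X_j$ and $(X_j^\top X_j)^{-1}$. If either is
split, these blocks are proportional. Conversely, proportional blocks give a
product. Part~(ii) is the case of diagonal blocks.
\end{proof}

\section{Number of Critical Points and Non-Quadratic Losses}
\label{sec:global}

\subsection{The Euclidean Distance Degree}

For targets outside an algebraic hypersurface, the number of critical points
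of $\fF$ on the complex matrices of rank $r$ is finite and constant. This
number, denoted here by $\mathrm{ED}_r(Q)$, is the \emph{Euclidean distance
degree}~\cite{DHOST}. The bound $\mathrm{ED}_1(Q)\ge k$ is obtained
in~\cite{KMQS} by Morse theory. Applying Morse theory to the profile of the
thalweg covers every rank, and Theorem~\ref{thm:main} gives the case of
equality.

\begin{theorem}\label{thm:ed}
For every metric and almost every target, $\fF$ has at least $\binom kr$ real
critical points on $\cM_r$. Hence $\mathrm{ED}_r(Q)\ge\binom kr$. Equality
holds if and only if $Q$ is $r$-admissible.
\end{theorem}

\begin{proof}
Transpose so that $n=k$. A matrix $Z$ of rank $s\le r$ is critical on $\cM_s$
if and only if $N=Q(Z_\star-Z)$ satisfies $Z^\top N=0$ and $NZ^\top=0$. The
pairs $(Z,N)$ satisfying these two equations form the normal bundle of
$\cM_s$. It has dimension $mn$, and $\rk N=k-s$ outside a null set. The smooth
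map $(Z,N)\mapsto Z+Q^{-1}N$ sends null sets to null sets. So, for almost
every target, all the critical points on each $\cM_s$ have $\rk N=k-s$. For
almost every target, they are also non-degenerate~\cite[Theorem~6.6]{Milnor}.
Fix a target with both properties.

Write $Z=Z(P)$ and $N=N(P)$. Differentiating $Z=ZP$ and using $NP=0$ gives
\[
\mathrm{D}\fh(P)\cdot\dot P=-\Frob{N,\dot ZP+Z\dot P}=-\Frob{Z^\top N,\dot P}.
\]
Here $Z^\top N=PZ^\top N(\Id-P)$, and the block $P\dot P(\Id-P)$ is arbitrary.
So $P$ is critical if and only if $Z^\top N=0$. In that case $Z$ is critical
on $\cM_s$, where $s=\rk Z$, and $k-s=\rk N\le k-r$ forces $s=r$. Conversely,
a critical point on $\cM_r$ satisfies~\eqref{eq:thalweg} for the projector
onto its row space. Thus $P\mapsto Z(P)$ is a bijection between the critical
points of $\fh$ and those of $\fF$ on $\cM_r$.

The row space defines a submersion $\cM_r\to\cP_r$, and the Hessian of $\fF$
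is positive definite along its fibers. At a critical point, the Hessian of
$\fh$ is the corresponding Schur complement, so it is non-degenerate. Hence
$\fh$ is a Morse function on the Grassmannian $\cP_r$, whose Betti numbers
modulo $2$ add up to $\binom kr$. The Morse inequalities give the lower bound.

If $Q$ is not $r$-admissible, Theorem~\ref{thm:main} and
Lemma~\ref{lem:profile} provide a non-empty open set of targets for which
$\fh$ has two local minimizers. As $\cP_r$ is connected, the Morse inequality
in index $0$ is then strict, and $\mathrm{ED}_r(Q)>\binom kr$.

For a product, $\mathrm{ED}_r(Q)=\binom kr$ by~\cite[Example~2.3]{DHOST}. For
a split metric, the reduction to a product in the proof of
Proposition~\ref{prop:sufficient} remains valid on complex matrices of rank
one, so $\mathrm{ED}_1(Q)=k$. Finally, an irreducible cone and its dual
variety have the same Euclidean distance degree~\cite[Theorem~5.2]{DHOST}. The
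dual variety of $\cM_{\le k-1}$ is $\cM_{\le1}$, in the dual space. Hence
$\mathrm{ED}_{k-1}(Q)=\mathrm{ED}_1(Q^{-1})$, which settles the last case.
\end{proof}

\subsection{Losses Evaluated Sample by Sample}

Let $\ell(z,y)$ be the cost of predicting $z\in\RR^n$ when the label is $y$,
the labels ranging over an arbitrary set. A finite data set $(x_i,y_i)$ with
$x_i\in\RR^m$ has the \emph{risk} $\sum_i\ell(Z^\top x_i,y_i)$. Closures below
refer to uniform convergence on compact sets.

\begin{definition}
The loss $\ell$ is \emph{non-degenerate} if each
$\ell(\cdot,y):\RR^n\to\RR$ is convex and not affine, and if the closed convex
cone generated by these functions contains functions $g_1,\dots,g_q$, of class
$C^2$ near $0$, such that the $\nabla g_j(0)$ span $\RR^n$ and
$\sum_j\nabla^2g_j(0)$ is positive definite.
\end{definition}

The multi-label logistic loss, the Poisson loss, and the cross-entropy with
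$n+1$ classes and last logit fixed at $0$ are non-degenerate, with the $g_j$
chosen among the $\ell(\cdot,y)$. So is $\ell(z,y)=\psi(z-y)$, $y\in\RR^n$,
for any coercive convex $\psi$, such as the Huber loss or the $\ell^1$ norm.
Indeed, the cone contains all the translates of a mollification of $\psi$,
which is smooth, convex, and affine along no line.

The proof of Theorem~\ref{thm:convex} builds a squared error whose thalweg has
a circle of global minimizers, and lets one more sample perturb this circle.
Lemma~\ref{lem:circle} describes the perturbations that cannot create a trap.

\begin{lemma}\label{lem:circle}
Let $g$ be continuous on a circle $\Gamma\subset\RR^n$. If
$g+\langle a,\cdot\rangle$ has no trap on $\Gamma$ for any $a\in\RR^n$, then
$g$ is the restriction of an affine function.
\end{lemma}

\begin{proof}
Affine functions restrict to the trigonometric polynomials of degree at most
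one. Subtract from $g$ its best uniform approximation by such a polynomial,
and suppose that the remainder $e$ has norm $\sigma>0$. By Chebyshev's
alternation theorem, there are points $p_1,q_1,p_2,q_2$ in cyclic order with
$e(p_i)=-\sigma$ and $e(q_i)=\sigma$. Let $C$ be the closed arc from $q_2$ to
$q_1$ containing $p_1$. Let $\lambda$ be an affine function that vanishes at
$q_1$ and $q_2$, is non-negative on $C$, and is negative at $p_2$. For small
$\varepsilon>0$, $C$ is a trap of $e+\varepsilon\lambda$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:convex}
Let $1\le r<k$ and let $\ell$ be non-degenerate. The network is free of
spurious local minima on every data set whose inputs span $\RR^m$ if and only
if
\[
\ell(z,y)=c(y)\,\big(z-t(y)\big)^\top B\big(z-t(y)\big)+b(y)
\]
for a fixed positive definite matrix $B$ and some $c(y)>0$, $t(y)\in\RR^n$ and
$b(y)\in\RR$.
\end{theorem}

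\begin{proof}
For such a loss, the Hessian of the risk is the product of
$2\sum_ic(y_i)x_ix_i^\top$ and $B$, and Theorem~\ref{thm:main} applies.

Conversely, assume that these data sets give no spurious local minimum. Let
$\cC$ be the closure of the set of functions $\alpha R+\beta$, where
$\alpha>0$, $\beta\in\RR$, and $R$ is the risk of such a data set. By
stability of traps, no element of $\cC$ has a trap on $\cM_{\le r}$. Since
samples can be repeated, $\cC$ is a convex cone that contains every function
$Z\mapsto\ell(Z^\top x,y)$, and hence every $Z\mapsto g_j(Z^\top x)$.

\emph{Step 1: $\cC$ contains the squared errors.} As $\nu\to\infty$, uniformly
on compact sets,
\begin{align*}
\nu\big(g_j(z/\nu)-g_j(0)\big)&\to\langle\nabla g_j(0),z\rangle,\\
\nu^2\big(g_j(z/\nu)+g_j(-z/\nu)-2g_j(0)\big)&\to z^\top\nabla^2g_j(0)z .
\end{align*}
Substitute $z=Z^\top x$. The first limit shows that $\cC$ contains all linear
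forms in $Z$. Summing the second over $j$ and over the canonical basis vectors
$x$ shows that $\cC$ contains $\Tr(ZBZ^\top)$, with
$B:=\sum_j\nabla^2g_j(0)$. Change coordinates in $\RR^n$ so that $B=\Id$. Then
$\cC$ contains $\normF{Z-Z_\star}^2$ for every $Z_\star$.

\emph{Step 2: $g:=\ell(\cdot,y)$ is affine on each circle through $0$.} Such a
circle is $\Gamma=\{s\cos\theta\,v_\theta\}$, where $s>0$ and
$v_\theta:=\cos\theta\,f_1+\sin\theta\,f_2$ for an orthonormal basis $(f_i)$.
Let $(e_i)$ be the canonical basis of $\RR^m$, and set
\[
Z':=2\sum_{i=3}^{r+1}e_if_i^\top,\qquad
Z_\star:=e_1f_1^\top+e_2f_2^\top+Z' .
\]
By~\eqref{eq:affine}, the minimum of $\normF{Z-Z_\star}^2$ on $\cM_{\le r}$ is
$1$, and it is attained exactly on the circle
\[
O:=\big\{(\cos\theta\,e_1+\sin\theta\,e_2)v_\theta^\top+Z'\big\}.
\]
With $x:=se_1$, the map $Z\mapsto Z^\top x$ is a homeomorphism from $O$ onto
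$\Gamma$.

Suppose that $g+\langle a,\cdot\rangle$ has a trap on $\Gamma$. Then
$\phi(Z):=g(Z^\top x)+\langle a,Z^\top x\rangle$ has a trap $C$ on $O$. Let
$\pi$ be a continuous retraction of a compact neighborhood of $O$ onto $O$,
and put $C':=\pi^{-1}(C)\cap\cM_{\le r}$. Then $C'\cap O=C$ and
$\partial C'\cap O\subset\partial C$. The function
\[
\phi_\nu:=\phi+\nu\big(\normF{Z-Z_\star}^2-1\big)
\]
belongs to $\cC$ and equals $\phi$ on $O$. For each compact
$D\subset\cM_{\le r}$, $\min_D\phi_\nu$ tends to $\min_{D\cap O}\phi$ as
$\nu\to\infty$. Taking $D=C'$ and $D=\partial C'$ shows that $C'$ is a trap of
$\phi_\nu$ for large $\nu$, which is impossible. Lemma~\ref{lem:circle}
therefore applies to $g$ on $\Gamma$.

\emph{Step 3: inversion.} For $\zeta\ne0$, put
$\tilde g(\zeta):=|\zeta|^2\big(g(\zeta/|\zeta|^2)-g(0)\big)$. The inversion
maps each line avoiding $0$ into a circle through $0$, on which $g-g(0)$
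agrees with a linear form. So $\tilde g$ is affine on each such line. By
continuity, it is affine on each ball avoiding $0$, and hence on the connected
set $\RR^n\setminus\{0\}$. Writing $\tilde g(\zeta)=c+\langle a,\zeta\rangle$
gives $g(z)=g(0)+c|z|^2+\langle a,z\rangle$. As $g$ is convex and not affine,
$c>0$. Completing the square and returning to the original coordinates gives
the stated form.
\end{proof}

\end{document}
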